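# Short Proofs of the Generalization Bounds for Flat Hilbert Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main guarantee for Flat Hilbert Bayesian Inference (FHBI), which bounds the KL divergence to the population posterior by a perturbed KL divergence to the empirical posterior. The proof compares the two posterior densities by Jensen's inequality and estimates one scalar random variable. It needs no approximation theory, PAC-Bayes theorem or property of the kernel, and the conclusion is stronger than the original. We also give elementary proofs of the accompanying bound for losses on a reproducing kernel Hilbert space (RKHS). That bound holds for each fixed function, and it holds uniformly on the unit ball for both kernels used in FHBI. A counterexample shows that it cannot hold uniformly for all kernels.

## 1 Introduction

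A Bayesian learner can only sample from a posterior built on its training set, although it is judged on the whole data distribution. A generalization theory for posterior sampling has to relate the two.

Truong et al. (2025) approach this through flatness. They transport a reference distribution $q$ by a map $I+f$, with $f$ in a vector-valued RKHS $\mathcal H^d$, and they perturb $f$ adversarially. Their main result (their Theorem 4.3), from which the FHBI algorithm is derived, says that with probability $1-\delta$,

$$
D_{\rm KL}(q_{[I+f]}\|P_{\mathcal D})\le\max_{\|f'-f\|\le\rho}D_{\rm KL}(q_{[I+f']}\|P_{\mathcal S})+O\!\left(R_n+\frac{\sqrt{d_{\rm VC}\log(2en/d_{\rm VC})}}{\delta\sqrt{2n}}\right).\tag{K}
$$

Here $P_{\mathcal D}$ and $P_{\mathcal S}$ are the population and empirical posteriors, and

$$
R_n=\sqrt{\frac{\log(1+\rho^{-2})+\log(n/\delta)}{n-1}}.
$$

They deduce (K) from a bound for general losses on $\mathcal H^d$ (their Theorem 4.2):

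$$
\tilde L_{\mathcal D}(f)\le\max_{\|f'-f\|\le\rho}\tilde L_{\mathcal S}(f')+O(R_n).\tag{F}
$$

Their proof of (F) approximates the loss by a tanh network, applies a Euclidean PAC-Bayes bound to the network, and passes to a limit. A separate VC estimate for the normalizing constants then leads to (K). Neither statement says whether $f$ may depend on the sample, so we treat both readings.

**Contribution.**

1. We prove (K) directly, keeping only the VC estimate from the original route. The bound holds simultaneously for all $q$, $f$ and $\rho$. It needs no perturbation, and the factor $1/\delta$ is replaced by an additive term of order $\sqrt{\log(1/\delta)/n}$. The whole proof is in Appendices A.1 and A.3.
2. We prove (F) for fixed $f$, and uniformly on the unit ball for the RBF and polynomial kernels. For general kernels we prove it uniformly with an explicit approximation term. We show that this term cannot be dropped: the uniform reading of (F) for all kernels is false.

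**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the bounds and compares them with the originals. Section 5 presents the counterexample. Appendix A contains all proofs.

## 2 Related Works

**Sharpness-aware minimization.** Foret et al. (2021) bound the population loss by the largest empirical loss in a Euclidean ball. Their PAC-Bayes proof assumes that Gaussian noise does not decrease the population loss. Norton and Royset (2023) obtain bounds of this kind by covering the parameter set, as do Cha et al. (2021). Our Theorem 4.2(b) adds an orthogonal projection to this covering approach, and we claim no novelty for its finite-dimensional step. The approximation theorem used by Truong et al. is due to Zhou et al. (2024); we use only its continuity hypothesis. Theorem 4.2(c) combines chaining (Dudley, 1967) with the Taylor description of the Gaussian RKHS (see Kühn, 2011). Our counterexample borrows the use of nearly orthogonal vectors from Feldman (2016).

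**Bayesian inference.** Nguyen et al. (2023) prove a sharpness bound that is uniform over distributions on the model space. Working with logarithms of Gibbs densities and their normalizing constants is a standard technique (Catoni, 2007; Kuzborskij et al., 2019; Maurer, 2025), and the symmetrization we use goes back to Vapnik and Chervonenkis (1971). Our observation is that these classical tools give (K) without passing through (F). We know of no earlier proof of (K) or (F) other than that of Truong et al.

## 3 Backgrounds and Notations

**Bayesian inference.** Let $\mathcal S=(z_1,\dots,z_n)\sim\mathcal D^n$, where $z=(x,y)$ and $n\ge2$, and let $\delta\in(0,1)$. For $\theta\in\Theta\subset\mathbb R^d$, write $\ell_\theta(z)=\ell(f_\theta(x),y)$ for the loss of the model $f_\theta$. Define

$$
\mathcal L_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell_\theta(z),\qquad \mathcal L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(z_i),\qquad \Delta=\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}.
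$$

Given a prior $P$, the two posteriors are

$$
dP_{\mathcal D}=e^{-\mathcal L_{\mathcal D}}\,dP/Z_{\mathcal D},\qquad dP_{\mathcal S}=e^{-\mathcal L_{\mathcal S}}\,dP/Z_{\mathcal S}.
$$

Losses take values in $[0,b]$. Boundedness is implicit in the original, which assumes a Hölder loss on bounded parameters and data and invokes a VC theorem for $[0,1]$-valued losses. As usual, losses and the suprema below are assumed measurable.

**VC dimension.** Put $A_{\theta,t}=\{z:\ell_\theta(z)>t\}$. For binary classifiers, which are the setting of the VC theorem cited in the original, $v=d_{\rm VC}$ is the VC dimension of $\{f_\theta\}$. For other outputs, $v$ is the largest VC dimension of the classes $\{A_{\theta,t}\}_{\theta\in\Theta}$ as $t$ varies. Whenever $v$ appears we assume $1\le v\le2n$, the range in which Sauer's bound applies.

**Reproducing kernel Hilbert space.** Let $k$ be a bounded kernel on $\Theta$ with RKHS $\mathcal H$. We write $\|f\|$ for the norm of $\mathcal H^d$, $\mathcal B$ for its closed unit ball, and $\|f\|_\infty=\sup_\theta\|f(\theta)\|_2$. The unit ball is the domain of the approximation theorem used in the original; other radii follow by scaling. The law of $\theta+f(\theta)$ for $\theta\sim q$ is denoted $q_{[I+f]}$.

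A functional loss $\tilde\ell(f,z)\ge0$ is defined for $f\in\mathcal H^d$ and is at most $b$ for $f\in\mathcal B$. Its population and empirical averages are $\tilde L_{\mathcal D}$ and $\tilde L_{\mathcal S}$, and

$$
\tilde L^\rho_{\mathcal S}(f)=\sup_{\|f'-f\|\le\rho}\tilde L_{\mathcal S}(f').
$$

Hölder continuity is meant in the sense of Zhou et al. (2024): for some $\Lambda\ge0$ and $s\in(0,1]$,

$$
|\tilde\ell(f,z)-\tilde\ell(g,z)|\le\Lambda\|f-g\|_\infty^s\qquad\text{for all }f,g,z.\tag{H}
$$

## 4 Generalization of Flat Hilbert Bayesian Inference

The two posteriors differ by the tilt $e^{\Delta}$. This gives a deterministic comparison, proved in Appendix A.1.

**Proposition 4.1.** *For every sample and every distribution $Q$ on $\Theta$,*

$$
D_{\rm KL}(Q\|P_{\mathcal D})\le D_{\rm KL}(Q\|P_{\mathcal S})+\mathbb E_Q\Delta-\mathbb E_{P_{\mathcal D}}\Delta.
$$

A transport map affects the error term only through an average of $\Delta$ over $\Theta$. This is why the dimension of the RKHS plays no role in (K).

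### 4.1 Theoretical analysis

We begin with the functional bound, proved in Appendix A.2. For a finite-dimensional subspace $V\subset\mathcal H^d$ with orthogonal projection $\Pi$, set $\epsilon_V=\sup_{f\in\mathcal B}\|f-\Pi f\|_\infty$.

**Theorem 4.2.** *Fix $\rho>0$ and any distribution $\mathcal D$. Each of the following holds with probability at least $1-\delta$.*

*(a) For any $f$ chosen in advance with $\tilde\ell(f,\cdot)\le b$,*

$$
\tilde L_{\mathcal D}(f)\le\tilde L_{\mathcal S}(f)+b\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

*(b) Assume (H) and fix $V$ of dimension $m$. For all $f\in\mathcal B$ simultaneously,*

$$
\tilde L_{\mathcal D}(f)\le\tilde L^\rho_{\mathcal S}(f)+2\Lambda\epsilon_V^s+b\sqrt{\frac{8m\log(1+\rho^{-2})+\log(1/\delta)}{2n}}.
$$

*(c) Assume (H), let $\|\theta\|_2\le H$ on $\Theta$, and let $k(\theta,\theta')=e^{-\|\theta-\theta'\|_2^2/(2\sigma^2)}$. For all $f\in\mathcal B$ simultaneously,*

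$$
\tilde L_{\mathcal D}(f)\le\tilde L_{\mathcal S}(f)+\frac K{\sqrt n}+b\sqrt{\frac{\log(1/\delta)}{2n}},
$$

*where $K$ depends only on $d,H/\sigma,\Lambda,s$.*

Since $\tilde L_{\mathcal S}\le\tilde L^\rho_{\mathcal S}$, part (a) proves (F) for fixed $f$, and part (c) proves it uniformly for the RBF kernel. For a polynomial kernel, $\mathcal H^d$ is finite-dimensional, and (b) with $V=\mathcal H^d$ proves (F) uniformly.

For a general kernel, take $V=(\operatorname{span}\{k(\theta_i,\cdot)\}_{i\le N})^d$, so that $m\le Nd$. Part (b) is then the counterpart of the inequality in the original proof before its final limit. It needs neither a neural network nor the noise assumption of Foret et al.

We now state the main theorem. Its proof, in Appendix A.3, does not use Theorem 4.2.

**Theorem 4.3.** *For any distribution $\mathcal D$, with probability at least $1-\delta$,*

$$
D_{\rm KL}(Q\|P_{\mathcal D})\le D_{\rm KL}(Q\|P_{\mathcal S})+r_n+b\sqrt{\frac{2\log(1/\delta)}n}\tag{1}
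$$

*in each of the following cases.*

*(a) For all $Q$ simultaneously, with $r_n=b\sqrt{2v\log(2en/v)/n}$.*

*(b) For any one $Q$ chosen in advance, with $r_n=0$.*

*(c) For all $Q$ simultaneously, with*

$$
r_n=\frac{2\Lambda}{\sqrt n}+b\sqrt{\frac{d\log(1+2Hn^{1/(2s)})}{2n}},
$$

*provided that $\|\theta\|_2\le H$ on $\Theta$ and $|\ell_\theta(z)-\ell_{\theta'}(z)|\le\Lambda\|\theta-\theta'\|_2^s$ for all $\theta,\theta',z$.*

**Recovering (K).** Apply (a) to $Q=q_{[I+f]}$. If $Q$ puts mass outside $\Theta$, both divergences are infinite. The choice $f'=f$ is feasible in the maximum in (K), and the remainder in (1) satisfies

$$
b\left(\frac{2\sqrt{v\log(2en/v)}}{\sqrt{2n}}+\sqrt{\frac{2\log(1/\delta)}n}\right)\le2b\left(\frac{\sqrt{v\log(2en/v)}}{\delta\sqrt{2n}}+R_n\right).
$$

Thus (K) holds on a single event for all $q$, $f$ and $\rho$, with constant $2b$.

**Explicit constants.** The remainder at the end of the original proof is at least

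$$
\sqrt{\frac{4\log(n/\delta)}{n-1}}+\frac{4+\sqrt{v\log(2en/v)}}{\delta\sqrt{2n}}.
$$

For $b=1$ and $\delta\le1/2$, our remainder is smaller term by term. This covers the range in which the original argument is informative, since it intersects two events of probability $1-\delta$.

The restatement of (K) in the original appendix omits the VC term. Part (b) proves that version for fixed $f$. Part (c) gives it uniformly, with remainder $O(R_n)$, for losses that are Hölder in $\theta$. Part (c) also covers real-valued networks without reference to VC dimension.

## 5 Ablation of the Hypotheses: Uniformity and the Kernel

The original proof of (F) lets the approximation error tend to zero while treating the number of nodes $N$ as a constant. The following example, proved in Appendix A.4, shows that no argument can remove this error for all kernels.

**Proposition 5.1.** *Let $d=1$, $\Theta=[0,1]$ and $k(\theta,\theta')=\min(\theta,\theta')$, and let $\mathcal D$ be uniform on $[0,1]$. For each $s\in(0,1]$ there is a $[0,1]$-valued loss satisfying*

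$$
|\tilde\ell(f,z)-\tilde\ell(g,z')|\le(\|f-g\|_\infty+|z-z'|)^s
$$

*with the following property. For every $n$ and every sample of size $n$, some $f\in\mathcal B$ has*

$$
\tilde L^{1/4}_{\mathcal S}(f)=0\qquad\text{and}\qquad\tilde L_{\mathcal D}(f)\ge\tfrac12(2400n)^{-s}.
$$

This is a bounded Lipschitz Mercer kernel, and the parameters and data are bounded. The loss is Hölder, so the hypotheses of the original are met. For $s<1/2$ and fixed $\delta$, the gap is not $O(R_n)$. Hence (F) fails in its uniform reading. This has no effect on Theorem 4.3.

## 6 Conclusion

The main guarantee for FHBI follows from a one-line comparison of the posteriors and a classical estimate of the generalization gap. It holds uniformly over transport maps and for every kernel. The functional bound is not needed to prove it, and it has its own elementary proofs for fixed functions and for the kernels FHBI uses.

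**Limitations and Future Directions.** We do not prove (F) uniformly for all kernels, because that statement is false. The constant in Theorem 4.2(c) grows quickly with $d$. Finally, (1) holds without any perturbation, so (K) alone does not explain why $\rho>0$ helps in practice. An explanation would require a bound in which the perturbation reduces the complexity term, as it does in Theorem 4.2(b).

## A All Proofs

We use four textbook facts. For the first two see Boucheron et al. (2013), and for the last two see Vershynin (2018).

**Fact 1 (bounded differences).** Suppose a function $G$ of $n$ independent variables changes by at most $c$ when one variable is changed. Then $G\le\mathbb EG+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$. For averages this is Hoeffding's inequality.

**Fact 2 (finite maxima).** Suppose each of $X_1,\dots,X_M$ is an average of $n$ independent centered variables, each confined to an interval of length $a$. Then $\mathbb E\max_jX_j\le a\sqrt{\log M/(2n)}$.

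**Fact 3 (Sauer's lemma).** A binary class of VC dimension at most $v$, where $v\ge1$, realizes at most $(eu/v)^v$ patterns on $u\ge v$ points.

**Fact 4 (nets).** Any subset of a Euclidean ball of radius $R$ in dimension $m$ contains an $\eta$-net of itself with at most $(1+2R/\eta)^m$ points.

### A.1 Proof of Proposition 4.1

Since $e^{-\mathcal L_{\mathcal S}}=e^\Delta e^{-\mathcal L_{\mathcal D}}$, we have $Z_{\mathcal S}/Z_{\mathcal D}=\mathbb E_{P_{\mathcal D}}e^\Delta$. By Jensen's inequality,

$$
\log\frac{dP_{\mathcal S}}{dP_{\mathcal D}}=\Delta-\log\mathbb E_{P_{\mathcal D}}e^\Delta\le\Delta-\mathbb E_{P_{\mathcal D}}\Delta.
$$

The left side is bounded, so the two divergences are finite or infinite together. When they are finite, $D_{\rm KL}(Q\|P_{\mathcal D})-D_{\rm KL}(Q\|P_{\mathcal S})$ is the $Q$-average of the left side. ∎

### A.2 Proof of Theorem 4.2

**(a)** Apply Fact 1 to $\tilde L_{\mathcal D}(f)-\tilde L_{\mathcal S}(f)$, with $c=b/n$.

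**(b)** Cover $V\cap\mathcal B$ by $M\le(1+\rho^{-2})^{8m}$ nonempty compact subsets of diameter at most $\rho$. If $\rho\ge2$, one set suffices. If $\rho<2$, use Fact 4 with $\eta=\rho/2$ and note that $1+4/\rho\le1+8\rho^{-2}\le(1+\rho^{-2})^8$.

By (H), $\tilde L_{\mathcal D}$ is continuous on $V$. Let $g_j$ maximize it on the $j$-th set. These points do not depend on the sample. By (a) and a union bound, with probability at least $1-\delta$,

$$
\tilde L_{\mathcal D}(g_j)\le\tilde L_{\mathcal S}(g_j)+t\quad\text{for all }j,\qquad t=b\sqrt{\log(M/\delta)/(2n)}.
$$

Given $f\in\mathcal B$, choose $j$ such that the $j$-th set contains $\Pi f$, and put $f'=g_j+f-\Pi f$. Then $\|f'-f\|\le\rho$ and $\|f'-g_j\|_\infty\le\epsilon_V$. With $h=\Lambda\epsilon_V^s$,

$$
\tilde L_{\mathcal D}(f)\le\tilde L_{\mathcal D}(\Pi f)+h\le\tilde L_{\mathcal D}(g_j)+h\le\tilde L_{\mathcal S}(g_j)+h+t\le\tilde L_{\mathcal S}(f')+2h+t.
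$$

Finally, $\tilde L_{\mathcal S}(f')\le\tilde L^\rho_{\mathcal S}(f)$.

**(c)** For multi-indices $\nu\in\mathbb N_0^d$, put

$$
e_\nu(\theta)=e^{-\|\theta\|_2^2/(2\sigma^2)}\frac{\theta^\nu}{\sigma^{|\nu|}\sqrt{\nu!}}.
$$

Expanding the exponential gives $k(\theta,\theta')=\sum_\nu e_\nu(\theta)e_\nu(\theta')$. By the feature-map description of an RKHS (Steinwart and Christmann, 2008, Theorem 4.21), $\mathcal B$ consists exactly of the series $\sum_\nu a_\nu e_\nu$ with $a_\nu\in\mathbb R^d$ and $\sum_\nu\|a_\nu\|_2^2\le1$. With $\lambda=\|\theta\|_2^2/\sigma^2$,

$$
\sum_\nu e_\nu(\theta)^2=1,\qquad\sum_{|\nu|\ge j}e_\nu(\theta)^2=e^{-\lambda}\sum_{i\ge j}\frac{\lambda^i}{i!}\le4^{-j}e^{3\lambda}.
$$

For $f\in\mathcal B$, define $\pi_jf$ by discarding the terms with $|\nu|\ge j$ and rounding the remaining coefficient vector to a fixed $2^{-j}$-net of its unit ball. That ball has dimension at most $dj^d$, and $\pi_0f=0$. By Cauchy–Schwarz,

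$$
\|f-\pi_jf\|_\infty\le A2^{-j},\qquad A=1+e^{3H^2/(2\sigma^2)}.
$$

By Fact 4, $\pi_j$ takes at most $e^{u_j}$ values, where $u_j=dj^d\log(1+2^{j+1})$.

Write $\tilde\Delta=\tilde L_{\mathcal D}-\tilde L_{\mathcal S}$. By (H),

$$
\tilde\Delta(f)=\tilde\Delta(0)+\sum_{j\ge1}\big[\tilde\Delta(\pi_jf)-\tilde\Delta(\pi_{j-1}f)\big].
$$

As $f$ varies, the $j$-th bracket ranges over at most $e^{2u_j}$ random variables. Each is an average of $n$ independent centered terms in an interval of length $2\Lambda(3A2^{-j})^s$. Since $\mathbb E\tilde\Delta(0)=0$, Fact 2 gives

$$
\mathbb E\sup_{f\in\mathcal B}\tilde\Delta(f)\le\frac K{\sqrt n},\qquad K=2\Lambda(3A)^s\sum_{j\ge1}2^{-js}\sqrt{u_j}<\infty.
$$

Apply Fact 1 to this supremum, with $c=b/n$. ∎

### A.3 Proof of Theorem 4.3

Let $Q$ range over all distributions on $\Theta$ in cases (a) and (c), and over the single given distribution in case (b). Put

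$$
G=\sup_Q\mathbb E_Q\Delta-\mathbb E_{P_{\mathcal D}}\Delta.
$$

Changing one data point changes $G$ by at most $2b/n$. By Proposition 4.1 and Fact 1, it suffices to show that $\mathbb EG\le r_n$.

Each $\Delta(\theta)$ has mean zero, and $P_{\mathcal D}$ does not depend on the sample. Hence $\mathbb EG=0$ in case (b), which settles that case. In the other two cases, $\mathbb EG\le\mathbb E\sup_\theta\Delta(\theta)$.

**(a)** Take an independent copy $z'_1,\dots,z'_n$ of the sample and independent uniform signs $\xi_i$. Use $\ell_\theta=\int_0^b\mathbf 1_{A_{\theta,t}}\,dt$, Jensen's inequality, and the symmetry between $z_i$ and $z'_i$ to obtain

$$
\mathbb E\sup_\theta\Delta(\theta)\le\int_0^b\mathbb E\sup_\theta\frac1n\sum_{i=1}^n\xi_i\big(\mathbf 1_{A_{\theta,t}}(z'_i)-\mathbf 1_{A_{\theta,t}}(z_i)\big)\,dt.
$$

Fix $t$ and condition on the $2n$ data points. By Fact 3, the supremum is over at most $(2en/v)^v$ distinct sums. For binary classifiers this holds because the pattern of $f_\theta$ on the inputs determines the pattern of $A_{\theta,t}$. The summands are independent, centered and lie in $[-1,1]$. Fact 2 therefore bounds the integrand by $\sqrt{2v\log(2en/v)/n}$, and integrating gives $r_n$.

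**(c)** By Fact 4, $\Theta$ has an $n^{-1/(2s)}$-net with at most $(1+2Hn^{1/(2s)})^d$ points. Moving $\theta$ to the net changes $\Delta(\theta)$ by at most $2\Lambda/\sqrt n$. Apply Fact 2 to the net, with $a=b$. ∎

### A.4 Proof of Proposition 5.1

The RKHS consists of the absolutely continuous $f$ with $f(0)=0$ and $\dot f\in L^2$, and its inner product is $\langle f,g\rangle=\int_0^1\dot f\dot g$.

**Nearly orthogonal functions.** For $j\ge1$, let $m_j$ be the least power of two that is at least $32\log(j+1)$. We choose inductively $g_j\in\mathcal H$, with slope $\pm1$ on each of $m_j$ equal subintervals, so that

$$
\langle g_i,g_j\rangle\le\tfrac14\qquad(i<j).
$$

To see that this is possible, choose the slopes of $g_j$ at random. The partitions are nested, so each $\langle g_i,g_j\rangle$ is an average of $m_j$ independent uniform signs. By Hoeffding's inequality it exceeds $1/4$ with probability at most $e^{-m_j/32}\le1/(j+1)$. A union bound over $i<j$ leaves a valid choice.

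We have $\|g_j\|=1$. Summing the increments of $f$ over the subintervals gives $|\langle f,g_j\rangle|\le2m_j\|f\|_\infty$.

**The loss.** For $r=1,2,\dots$ in turn, list all nonempty unions of closed dyadic subintervals of $[0,1]$ of length $2^{-r}$. Call the resulting sequence $T_1,T_2,\dots$, and define

$$
\tilde\ell(f,z)=\left(\sup_j\min\left\{\operatorname{dist}(z,T_j),\ \frac{(\langle f,g_j\rangle-\frac12)_+}{2m_j}\right\}\right)^{s}.
$$

The supremum lies in $[0,1]$ and is 1-Lipschitz both in $z$ and in $f$ for the norm $\|\cdot\|_\infty$. This gives the stated Hölder bound.

**The gap.** Given a sample, choose $r$ with $6n\le2^r<12n$. Let $T_j$ be a union of at most $n$ intervals of length $2^{-r}$, taken from stage $r$ of the list, that contains the sample. Then $j+1\le2^{2^r+1}\le2^{12n}$, so $m_j<64\log(j+1)<600n$. Take $f=g_j$.

Suppose $\|f'-g_j\|\le1/4$. For every $i\ne j$ we have $\langle f',g_i\rangle\le1/2$, so the $i$-th term of the supremum vanishes. The $j$-th term vanishes at every sample point. Hence $\tilde L^{1/4}_{\mathcal S}(g_j)=0$.

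On the other hand, $\operatorname{dist}(z,T_j)\ge2^{-r}>1/(12n)$ outside a set of measure at most $3n2^{-r}\le1/2$. For such $z$,

$$
\tilde\ell(g_j,z)\ge\min\left\{\frac1{12n},\frac1{4m_j}\right\}^s\ge(2400n)^{-s}.
$$

Therefore $\tilde L_{\mathcal D}(g_j)\ge\frac12(2400n)^{-s}$. ∎

**Remark.** The supremum norm in (H) is essential for Theorem 4.2(c). In any infinite-dimensional RKHS, take the $g_j$ orthonormal and delete the divisor $2m_j$. The same construction gives a loss that is $s$-Hölder in the RKHS norm and has a gap of at least $\frac12(12n)^{-s}$.
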